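\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\S{\Sigma}
\def\s{\sigma}
\def\G{\Gamma}
\def\T{\top}
\def\eps{\epsilon}
\def\tr{\mathrm{tr}}
\def\Var{\mathrm{Var}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cT{\mathcal{T}}
\def\cU{\mathcal{U}}
\def\cS{\mathcal{S}}
\def\cA{\mathcal{A}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\w{\mathbf{w}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}

\title{Which kernels estimate heritability in genome-wide association studies?\\ A classification of linear mixed models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In genome-wide association studies, heritability is commonly estimated by maximizing the likelihood of a linear mixed model (LMM) with one or more genetic relationship matrices. The genetic effects of a real trait need not follow the fitted model. Ma and Dicker showed, for Gaussian genotypes, that the model with one Mahalanobis kernel is consistent whatever the effects are. In this paper, we determine all LMMs with this property, for a fixed number of regular linear kernels and a sample size proportional to the number of markers. For nonnegative variance components, three statements are equivalent: doubling the sample size leaves the estimate asymptotically unchanged for every trait; the estimator is consistent for a $C$-heritability in the sense of Ma and Dicker; and the kernels are asymptotically Mahalanobis kernels of feature sets, any two of which are nested or uncorrelated. Thus the $C$-heritabilities are the only population parameters that this estimator can recover for all traits. For general constraints on the variance components, consistency holds exactly when the whitened kernels form a cone closed under nondecreasing functions, and such a cone spans a Jordan algebra. The results allow discrete genotypes and nonadditive traits. Under the narrower causal loci model, we show that a marker weighting is consistent exactly when it equalizes linkage disequilibrium scores of every order, and that no fixed number of weighted or stratified kernels suffices.
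\end{abstract}

\section{Introduction}

Narrow-sense heritability measures how much of the variance of a phenotype is explained linearly by the genotype. Since the work of \citet{yang2010}, a standard way to estimate it in a genome-wide association study (GWAS) has been to build genetic relationship matrices (GRMs) from single nucleotide polymorphisms (SNPs) and fit a linear mixed model (LMM) by maximum likelihood. Under linkage disequilibrium (LD), the answer depends on the GRMs. The Euclidean kernel can be biased, and proposed remedies include weighting the SNPs \citep{speed2012} and fitting one kernel for each of several strata \citep{yang2015}. Models with several kernels are also used to partition heritability \citep{gusev2014}.

\citet{ma2019} asked why one kernel should be preferred to another, and argued for the Mahalanobis kernel. They introduced the $C$-heritability, the share of phenotypic variance explained by a set of linear features $C^\T\z$ of the genotype $\z$. For Gaussian genotypes, they proved that the LMM with the Mahalanobis kernel of these features estimates it consistently for arbitrary fixed effects. Their result gives one family of valid models. It leaves open whether there are others, whether richer models can replace whitening, and whether the remaining LMMs are perhaps consistent for some different notion of heritability.

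We answer these questions. Our starting point is a weak requirement that names no estimand: two large studies of the same trait in the same population, one with $n$ subjects and one with $2n$, should agree. Theorem \ref{thm:main} shows that an LMM with nonnegative variance components meets this requirement for every trait if and only if its kernels are Mahalanobis kernels of feature sets that are pairwise nested or uncorrelated. The common limit is then a $C$-heritability. Both the Mahalanobis kernel and the definition of $C$-heritability are therefore forced by replicability. One consequence is that enlarging a valid model can invalidate it. For instance, adding the Euclidean kernel to the Mahalanobis kernel destroys consistency of the usual estimator.

Theorem \ref{thm:cone} classifies the consistent models under any convex conic constraint on the variance components, which covers correlated components. Theorem \ref{thm:causal} treats the causal loci model, where the effects are independent with mean zero and only their locations are arbitrary. It shows that weighting and stratification cannot replace whitening even there.

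Section \ref{sec:lmm} defines the models, and Section \ref{sec:limit} gives the limit of the misspecified likelihood. The classification is in Section \ref{sec:class}. Section \ref{sec:causal} covers causal loci models and includes a numerical example. Section \ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\subsection{Related work}

The Mahalanobis kernel was also proposed by \citet{mathew2018}, and the proof in \citet{ma2019} rests on \citet{dicker2016}. \citet{jiang2016} proved consistency for the Euclidean kernel with independent SNPs and sparse random effects. The closest recent work is \citet{wang2026}, which studies a single general kernel for genotypes that are linear images of independent variables. They give sufficient conditions for consistency; for the Euclidean kernel, the effects should be spread evenly over the spectrum of the LD matrix. Our Lemma \ref{lem:match} uses a version of that condition for several kernels. Bias of likelihood methods is analyzed by \citet{steinsaltz2018} and \citet{cuyabano2018}, and \citet{border2022} found that it varies with sample size under assortative mating. For moment estimators, \citet{azriel2025} give consistency conditions, and \citet{gal2026} give exact bias formulas, which show that equal LD scores remove the bias from pooling strata. We know of no earlier characterization of the sets of kernels for which maximum likelihood is consistent.

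Jordan algebras are classical in correctly specified Gaussian covariance models \citep{seely1971,jensen1988}. There the condition is imposed on the covariance matrices of the observations, which in our setting are the GRMs. Our condition concerns $m\times m$ population matrices, and it describes robustness to misspecification. The random matrix approximation in Section \ref{sec:limit} uses standard methods \citep{bai2007,hachem2007,bai2008}.

\section{LMMs with several kernels}\label{sec:lmm}

\subsection{Genotypes, traits and $C$-heritability}

We observe $n$ independent copies of $(y,\z)\in\R\times\R^m$, collected in $\y\in\R^n$ and the $n\times m$ matrix $Z$. All objects depend on $m$, and
\[
m\to\infty,\qquad n/m\to r\in(0,\infty).
\]
Convergence of random quantities is in probability. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

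The genotype $\z$ has mean zero and positive definite covariance (LD) matrix $\S$. Let $\w=\S^{-1/2}\z$. We assume throughout that, for a constant $\kappa$,
\begin{equation}\tag{G}\label{G}
\Var(\w^\T M\w)\le\kappa\|M\|_F^2\quad\text{for every symmetric }M.
\end{equation}
Expanding the variance in cumulants shows that one may take
\[
\kappa=2+\lambda_{\min}(\S)^{-2}\max_{i,j}\sum_{k,l}|\mathrm{cum}(z_i,z_j,z_k,z_l)|
\]
whenever this is bounded. Hence \eqref{G} covers Gaussian genotypes. It also covers standardized allele counts of common SNPs with a bounded range of dependence, if $\lambda_{\min}(\S)$ is bounded below.

A {\em trait} is any random variable $y$, jointly distributed with $\z$, such that $\E y=0$ and $\E y^2=1$. Let $\bv=\E(y\w)$. For a matrix $C$ with $m$ rows, let $P_C$ be the orthogonal projection onto the column space of $\S^{1/2}C$, and put
\[
h^2=\|\bv\|^2,\qquad h_C^2=\bv^\T P_C\bv .
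\]
Thus $h_C^2$ is the variance of the best linear predictor of $y$ from $C^\T\z$. For Gaussian data it is the $C$-heritability of \citet{ma2019}. If $C$ selects a set $\cS$ of SNPs, it is their partitioned heritability $h^2_\cS$.

Fix any $\bar h\in(0,1)$. A sequence of traits is {\em admissible} if $\E y^4$ is bounded and $\limsup h^2<\bar h$. It is {\em additive} if $y=\z^\T\bu+e$, with $\bu$ fixed and $e$ independent Gaussian noise; then $h^2=\bu^\T\S\bu$. Admissible traits may also involve epistasis or untyped variants, or be binary, in which case $h^2$ is on the observed scale.

\subsection{Estimating $h^2$}

Fix $d\ge1$. An LMM is specified by GRMs $K_a=Z\Omega_aZ^\T/m$, $a=1,\dots,d$, where the $\Omega_a$ are deterministic symmetric matrices, and by a fixed closed convex cone $\cT\subseteq\R^d$ with nonempty interior. The working model is
\[
\y\mid Z\sim\mathcal N(0,\s_e^2V_\theta),\qquad V_\theta=I+\sum_a\theta_aK_a,\qquad\theta\in\cT .
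\]
The usual choice is $\cT=[0,\infty)^d$. Define the {\em whitened kernels} $A_a=\S^{1/2}\Omega_a\S^{1/2}$, and let $A(\theta)=\sum_a\theta_aA_a$. The Euclidean kernel has $A_a=\S$ and the Mahalanobis kernel has $A_a=I$. The Mahalanobis kernel of $C^\T\z$ has $\Omega_a=C(C^\T\S C)^{-1}C^\T$ and $A_a=P_C$. We assume throughout that, for a constant $L$,
\begin{equation}\tag{K}\label{K}
A(\theta)\succeq0\ \text{ on }\cT,\qquad L^{-1}\|\theta\|\le m^{-1/2}\|A(\theta)\|_F\le\|A(\theta)\|\le L\|\theta\|\ \text{ on }\R^d .
\end{equation}
In words, the kernels have bounded spectra and are not asymptotically collinear.

Let $\eta(\theta)=\tr A(\theta)/m$, the expected diagonal entry of $\sum_a\theta_aK_a$. Let $\bar\eta=\bar h/(1-\bar h)$ and $\Theta=\{\theta\in\cT:\eta(\theta)\le\bar\eta\}$, so that the fitted heritability is at most $\bar h$. This set is bounded, because \eqref{K} gives $\eta(\theta)\ge L^{-3}\|\theta\|$ on $\cT$. After profiling out $\s_e^2$, a maximum likelihood estimator $\hat\theta$ is any minimizer over $\Theta$ of
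\[
\hat\ell(\theta)=\log\Big(\frac1n\y^\T V_\theta^{-1}\y\Big)+\frac1n\log\det V_\theta .
\]
The heritability estimator and its components are the usual ratios
\[
\hat h^2=\frac{\eta(\hat\theta)}{1+\eta(\hat\theta)},\qquad\hat h_a^2=\frac{\hat\theta_a\,\tr(A_a)/m}{1+\eta(\hat\theta)} .
\]
They do not depend on the scale of $y$. We write $\hat h^2(n)$ when the sample size matters.

\section{Model misspecification and the limiting likelihood}\label{sec:limit}

For $\theta\in\cT$, let $q\in(0,1]$ be the unique solution of
\begin{equation}\label{q}
q+\frac1n\tr(I-R)=1,\qquad R=\Big(I+\frac nm\,qA(\theta)\Big)^{-1}.
\end{equation}
The left side of the first equation has derivative at least one in $q$. Define
\begin{equation}\label{ell}
\ell(\theta)=\log(1-h^2+\bv^\T R\bv)+\frac1n\tr(R-I-\log R).
\end{equation}

\begin{prop}\label{prop:limit}
For every bounded deterministic sequence $\theta\in\cT$, $\hat\ell(\theta)-\ell(\theta)\to0$. Moreover, $\ell(\hat\theta)-\min_\Theta\ell\to0$. Both statements hold uniformly over traits with $h^2\le\bar h$ and a common bound on $\E y^4$.
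\end{prop}

Proposition \ref{prop:limit} is proved in the Appendix. The trait enters \eqref{ell} only through $\bv$, and the genotype distribution only through $\S$. The sample size also enters, so the minimizer of $\ell$ is generally not a function of the population alone.

\section{Fixed effects and $C$-heritability -- Which kernels work}\label{sec:class}

\subsection{Nonnegative variance components}

A family of orthogonal projections is {\em laminar} if the ranges of any two are nested or orthogonal. For $P_{C}$ and $P_{C'}$, this means that one of the feature sets $C^\T\z$ and $C'^\T\z$ is a linear function of the other, or that the two are uncorrelated.

\begin{theorem}\label{thm:main}
Let $\cT=[0,\infty)^d$. The following are equivalent.
\begin{itemize}
\item[(i)] There is a sequence $n'$, with $n'/m\to r'\in(0,\infty)$ and $r'\ne r$, such that $\hat h^2(n)-\hat h^2(n')\to0$ for every admissible additive trait.
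\item[(ii)] There is a sequence $C$ such that $\hat h^2-h_C^2\to0$ for every admissible additive trait.
\item[(iii)] There are sequences of numbers $c_a>0$ and of laminar families $P_{C_1},\dots,P_{C_d}$ such that $\|A_a-c_aP_{C_a}\|\to0$ for every $a$.
\end{itemize}
If they hold, then $\hat h^2-h_C^2\to0$ with $C=(C_1,\dots,C_d)$, for every admissible trait and every $r\in(0,\infty)$.
\end{theorem}

Suppose that $\hat h^2$ is consistent, at sample sizes $n$ and $2n$, for some functional of the law of $(y,\z)$. Then (i) holds, so the functional is asymptotically a $C$-heritability. Proposition 1 of \citet{ma2019} derives $h_\cS^2$ from three axioms and the assumption that it is a quadratic form in the effects. In Theorem \ref{thm:main}, the quadratic form is part of the conclusion.

\subsection{Total and partitioned heritability}

By Theorem \ref{thm:main}, $\hat h^2$ is consistent for the total heritability of every trait exactly when (iii) holds and the columns of $C_1,\dots,C_d$ span $\R^m$ for large $m$. We list some consequences, assuming that the SNPs are standardized and that the eigenvalues of $\S$ are bounded away from zero and infinity.
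\begin{itemize}
\item[(a)] A single kernel is consistent for $h^2$ only if it is asymptotically a multiple of the Mahalanobis kernel.
\item[(b)] Weighted and stratified models have diagonal $\Omega_a$. Consistency for $h^2$ requires $\|\S^{1/2}\Omega\S^{1/2}-I\|\to0$ for some diagonal $\Omega$, which forces $\|\S-I\|\to0$.
\item[(c)] The model with both the Mahalanobis and the Euclidean kernel fails (i). Indeed, (iii) would force $\|\S-I\|\to0$, and the two kernels would coincide asymptotically.
\item[(d)] The model with one Mahalanobis kernel for $\z_\cS$ and one for $\z_{\cS^c}$ fails (i), unless the largest canonical correlation between the two sets tends to zero.
\end{itemize}
By (d), whitening each category separately does not repair partitioned heritability estimates. The next result shows what does.

\begin{prop}\label{prop:part}
Let $\cT=[0,\infty)^d$ and $A_a=P_{C_a}$, where these projections are mutually orthogonal. Then $\hat h_a^2-h_{C_a}^2\to0$ for every $a$ and every admissible trait.
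\end{prop}

For example, take $\emptyset=\cS_0\subset\cS_1\subset\dots\subset\cS_d$, with increments of size proportional to $m$. Let $K_a$ be the Mahalanobis GRM of $\cS_a$ minus that of $\cS_{a-1}$. One fit then estimates all the increments $h^2_{\cS_a}-h^2_{\cS_{a-1}}$. The case $d=1$ extends the consistency statement in Proposition 2 of \citet{ma2019} to discrete genotypes, as they anticipated.

\subsection{Correlated components and Jordan algebras}

For general cones there are further valid models, whose whitened kernels need not commute. Below, $f(A)$ is obtained by applying $f$ to the eigenvalues of $A$.

\begin{theorem}\label{thm:cone}
For any cone $\cT$, statement (ii) of Theorem \ref{thm:main} holds if and only if
\begin{equation}\tag{M}\label{M}
\min_{\theta'\in\cT}\|f(A(\theta))-A(\theta')\|\to0
\end{equation}
for every $\theta\in\cT$ and every continuous nondecreasing $f$ with $f(0)=0$. In that case $\hat h^2-h^2_C\to0$ for every admissible trait and every $r\in(0,\infty)$.
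\end{theorem}

Taking $f(x)=x^2$ on $[0,\infty)$ shows that the span of the whitened kernels is asymptotically closed under the product $XY+YX$. In the limit it is a formally real Jordan algebra, and these were classified by \citet{jordan1934}. Conversely, the positive semidefinite matrices in any Jordan algebra of symmetric matrices form a cone satisfying \eqref{M}.

As an example, let $\z$ stack the genotypes of a child and its mother, with $\S=\Phi\otimes\S_0$, where $\Phi$ is the $2\times2$ correlation matrix with off-diagonal entry $1/2$. Let $\sum_a\theta_a\Omega_a=\Xi\otimes\S_0^{-1}$, where $\Xi$ ranges over the positive semidefinite $2\times2$ matrices. Then $A(\theta)=\Phi^{1/2}\Xi\Phi^{1/2}\otimes I$, so \eqref{M} holds. If $\Xi$ is restricted to be diagonal, the two whitened kernels are projections that are neither nested nor orthogonal, and the model fails.

\section{Causal loci models -- The limits of weighting and stratification}\label{sec:causal}

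\subsection{Weighted kernels}

The traits that defeat a model in Theorem \ref{thm:main} may have effects whose signs are aligned with LD. Weighting and stratification were designed for a smaller class, which we now consider. In this section $\S_{jj}=1$, $\|\S\|$ is bounded and $\cT=[0,\infty)^d$.

A {\em causal loci model} consists of a number $h_0^2\in(0,\bar h)$ and sets $\cA\subseteq\{1,\dots,m\}$ with $\liminf|\cA|/m>0$. The effects are independent $\mathcal N(0,h_0^2/|\cA|)$ on $\cA$ and zero elsewhere, and $y=\z^\T\bu+e$ with $e\sim\mathcal N(0,1-h_0^2)$. An LMM is {\em consistent for causal loci} if $\hat h^2\to h_0^2$ in every such model. A kernel is {\em weighted} if $\Omega_a$ is diagonal with bounded nonnegative entries. This includes the Euclidean kernel of any stratum of SNPs.

\begin{theorem}\label{thm:causal}
(a) Consider one weighted kernel $\Omega$ with $\tr\,\Omega=m$, and define the LD scores of order $p$ by $l_j^{(p)}=\{\S(\Omega\S)^p\}_{jj}$, with mean $\bar l^{(p)}$ over $j$. The model is consistent for causal loci if and only if
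\[
\frac1m\sum_{j=1}^m\big(l_j^{(p)}-\bar l^{(p)}\big)^2\to0\qquad\text{for every }p\ge1 .
\]
(b) Suppose that $\lambda_{\min}(\S)$ is bounded below and that $\S$ is block diagonal with $k$ regions $\mathcal R_i$, each containing a positive limiting fraction of the SNPs. Suppose there are constants $\mu_{ip}$ with $m^{-1}\sum_{j\in\mathcal R_i}\{(\S^p)_{jj}-\mu_{ip}\}^2\to0$ for all $i$ and $p$, and that the $k$ ratios $\mu_{i3}/\mu_{i2}^2$ are distinct. Then the smallest number of weighted kernels that gives a model consistent for causal loci is exactly $k$.
\end{theorem}

The score $l_j^{(1)}=\sum_{j'}\S_{jj'}^2\Omega_{j'j'}$ is essentially the quantity that the weights of \citet{speed2012} aim to equalize. Part (a) shows that, for maximum likelihood, this is only the first of infinitely many conditions. Together they are a weighted analogue of walk-regularity for graphs \citep{godsil1980}.

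Part (b) applies when region $i$ has autoregressive LD, $\S_{jj'}=\rho_i^{|j-j'|}$, with distinct $\rho_i\in[0,1)$. Put $\gamma_i=(1+\rho_i^2)/(1-\rho_i^2)$. Integrating the spectral density shows that, away from the ends of the region,
\begin{equation}\label{g}
\{\S(I+b\S)^{-1}\}_{jj}\to g_i(b)=(1+2\gamma_ib+b^2)^{-1/2}.
\end{equation}
Hence $\mu_{i3}/\mu_{i2}^2=(3-\gamma_i^{-2})/2$, which is strictly increasing in $\rho_i$. With two levels of LD, no choice of weights gives a consistent single kernel. With $k$ levels, $k$ weighted kernels are needed, while one Mahalanobis kernel always suffices.

\subsection{Numerical example}

Table 1 of \citet{ma2019} reports a simulation with the Euclidean kernel and two autoregressive regions of equal size. There $\rho_1=0.3$, $\rho_2=0.7$, $\cA=\mathcal R_1$ and $h_0^2=0.5$. With $b=rq\eta$, the stationarity equation for \eqref{ell} and equation \eqref{q} become, by \eqref{g},
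\[
r=\frac b2\{1+g_1(b)\}\Big\{1+\frac{g_2'(b)}{g_1'(b)}\Big\},\qquad\eta=\frac{b}{r-b\{g_1(b)+g_2(b)\}/2}.
\]
Table \ref{tab} gives numerical solutions. At their sample size, $n/m=0.5$, the limit is $0.454$. Their simulated mean was $0.454$, with 95\% confidence interval $(0.427,0.482)$. A study of the same trait with four times as many subjects would be biased in the opposite direction.

\begin{table}[h]
\centering
\caption{Limit of $\hat h^2$ in one population, as a function of sample size. The true value is $0.5$.}\label{tab}
\medskip
\begin{tabular}{l|ccccc}
$n/m$ & 0.1 & 0.5 & 1 & 2 & 10\\ \hline
Euclidean kernel & 0.326 & 0.454 & 0.520 & 0.544 & 0.527\\
Mahalanobis kernel & 0.5 & 0.5 & 0.5 & 0.5 & 0.5
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

We have shown that a random-effects likelihood with nonnegative components gives a replicable heritability estimate for all fixed effects only when it is built from nested or uncorrelated Mahalanobis kernels. For any other model, there are traits for which studies of different sizes estimate different quantities. This suggests a diagnostic: refit the model on subsamples and look for drift.

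The results have several limitations. The number of kernels is fixed, the subjects are unrelated, and the $\Omega_a$ are not estimated from the sample. Condition \eqref{G} generally excludes very rare variants and strong population structure. We do not treat $n/m\to0$, or estimators other than the ratio $\hat h^2$. Finally, the negative results produce traits with a nonvanishing error but do not bound its size. For a given trait and LD matrix, the size can be computed from Proposition \ref{prop:limit}.

\appendix
\section*{Appendix}

\noindent{\bf Proof of Proposition \ref{prop:limit}.}

In this proof $r$ stands for $n/m$, and $c$ is a constant. Write $\hat\ell=\log\hat Q+\hat H$ and $\ell=\log Q+H$, where
\begin{align*}
\hat Q&=\y^\T V_\theta^{-1}\y/n, & Q&=q(1-h^2+\bv^\T R\bv),\\
\hat H&=n^{-1}\log\det V_\theta, & H&=-n^{-1}\log\det R-\log q+q-1 .
\end{align*}
By \eqref{q}, $q\ge1/(1+\eta(\theta))$. Also $q$, $Q$ and $H$ are Lipschitz on bounded subsets of $\cT$, uniformly in $m$.

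Fix $A=A(\theta)$. Let $\x_i=(y_i,A^{1/2}\w_i)$, with coordinates $0,\dots,m$, and let $T=\E\x_1\x_1^\T$. Condition \eqref{G} and the bound on $\E y^4$ give $\E(a^\T\x_1)^4\le c\|a\|^4$ and $\Var(\x_1^\T M\x_1)\le c\|M\|_F^2$. Let $G=(I+m^{-1}\sum_i\x_i\x_i^\T)^{-1}$, let $G_i$ omit the $i$th term, and put $q_i=(1+\x_i^\T G_i\x_i/m)^{-1}$. Then
\[
G\x_i=q_iG_i\x_i,\qquad G_i-G=q_iG_i\x_i\x_i^\T G_i/m .
\]
The last matrix has rank at most one and norm at most one, and $\|\E(G_i-G)\|\le c/n$. The Efron--Stein inequality gives $\Var(G_{00})\le c/n$, and the same bound for $\tr(G)/m$ and $\tr(TG_1)/m$. Thus $\tilde q=(1+\E\,\tr(TG_1)/m)^{-1}$ satisfies $\E(q_1-\tilde q)^2\le c/n$. With $\tilde G=(I+r\tilde qT)^{-1}$, the resolvent identity gives
\[
\tilde G-\E G=r\,\E\{(q_1-\tilde q)G_1\x_1\x_1^\T\}\tilde G+r\tilde q\,\E(G_1-G)T\tilde G .
\]
By H\"older's inequality this has norm $O(n^{-1/2})$. Hence $\tilde q+\tr(I-\tilde G)/n=1+O(n^{-1/2})$. By eigenvalue interlacing, replacing $T$ by its submatrix $A$ changes the left side by $O(1/n)$. Therefore $\tilde q=q+O(n^{-1/2})$. Schur complements give
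\[
1/G_{00}=1+r\hat Q,\qquad1/\{(I+rqT)^{-1}\}_{00}=1+rQ ,
\]
so $\hat Q-Q\to0$.

Now repeat the argument with $y_i$ replaced by $0$ and $A$ by $tA$, $0<t\le1$, and call the resulting matrices $G^t$ and $R^t$. We have
\[
\frac d{dt}\hat H(t\theta)=\frac{\tr(I-G^t)}{nt},\qquad\frac d{dt}H(t\theta)=\frac{\tr(I-R^t)}{nt},
\]
the latter because \eqref{q} says that $H$ is stationary in $q$. Both derivatives are nonnegative with means bounded uniformly in $t$, and their difference tends to zero in $L^1$. Dominated convergence gives $\hat H-H\to0$. This proves the first statement.

For the second, it suffices to show that $\inf_\Theta(\hat\ell-\ell)\ge-o_P(1)$. We have $|\partial_a\hat H|\le L\sum_i\|\w_i\|^2/(nm)=O_P(1)$, so $\hat H-H\to0$ uniformly on $\Theta$. Choose $\theta_0$ such that the closed unit ball around it lies in $\cT$. Take a finite $\eps$-net $\{\theta^j\}$ of a compact subset of $\cT$ containing every $\Theta$. If $\|\theta-\theta^j\|\le\eps$, then $\theta^j+\eps\theta_0-\theta\in\cT$. Hence
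\[
\hat Q(\theta)\ge\hat Q(\theta^j+\eps\theta_0)\ge Q(\theta)-c\eps-o_P(1),
\]
uniformly in $\theta$. Since $Q$ is bounded below and $\eps$ is arbitrary, the claim follows. \hfill$\Box$

\bigskip
\noindent{\bf The limiting problem.}

To avoid repeated extraction of subsequences, fix a free ultrafilter $\cU$ on the values of $m$. From now on, $\lim$ denotes the limit along $\cU$. Every bounded sequence has such a limit, and it tends to zero in the ordinary sense if and only if the limit is zero for every $\cU$.

Let $\mathfrak M$ be the normed algebra of bounded sequences of $m\times m$ matrices, where two sequences are identified if the operator norm of their difference has limit zero. Continuous functions of symmetric elements are defined term by term, and $X\succeq0$ means that $X$ has a positive semidefinite representative. Let $\tau(X)=\lim\tr(X)/m$. In $\mathfrak M$, put $\cL=A(\R^d)$ and $\cK=A(\cT)$. By \eqref{K}, $\cL$ has dimension $d$ and $\tau(XY)$ is an inner product on it. We write $Y\perp\cL$ if $\tau(YX)=0$ for all $X\in\cL$. Let $J$ be the element of $\cL$ with $I-J\perp\cL$.

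Call $\cL$ a {\em Jordan algebra} if it is closed under squaring. It then contains $XY+YX$, $XYX$ and $X^p$ for all $X,Y\in\cL$ and $p\ge1$. Each $X\in\cL$ satisfies a polynomial equation, so it has finite spectrum, and $f(X)\in\cL$ whenever $f(0)=0$. An interior point $X_0$ of $\cK$ satisfies $-cX_0\preceq X\preceq cX_0$ for each $X\in\cL$ and some $c$. Its support projection is therefore a unit for $\cL$, and so equals $J$.

An admissible trait defines a {\em pair} $(\s^2,\varphi)$ by $\s^2=1-\lim h^2$ and $\varphi(X)=\lim\bv^\T X\bv$. For $A\in\cK$, take the limit $q$ from \eqref{q}, and put $B=rqA$ and $R=(I+B)^{-1}$. Then
\begin{equation}\label{qlim}
q=1-\tau(I-R)/r,\qquad q\{1+\tau(AR)\}=1 .
\end{equation}
The map $A\mapsto B$ is a homeomorphism from $\{A\in\cK:\tau(A)\le\bar\eta\}$ onto the {\em feasible set}
\[
\{B\in\cK:\ \tau(B)+\bar\eta\,\tau(I-R)\le\bar\eta r\},
\]
with smooth inverse $A=B/\{r-\tau(I-R)\}$. We use $A$ and $B$ interchangeably as coordinates. The criterion $\ell$ converges, uniformly on bounded sets, to
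\[
F(B)=\log\{\s^2+\varphi(R)\}+r^{-1}\tau(R-I-\log R).
\]
By Proposition \ref{prop:limit}, $\hat\theta$ approaches the set of feasible minimizers of $F$, in probability along $\cU$. In particular, if $\eta(\hat\theta)$ has a deterministic limit, then it equals $\tau(A)$ for some minimizer $A$. If $P\in\mathfrak M$ is the class of $P_C$, consistency for $h_C^2$ means that this limit is
\begin{equation}\label{target}
\lim\frac{h_C^2}{1-h_C^2}=\frac{\varphi(P)}{\s^2+\varphi(I-P)} .
\end{equation}
Multiplying the pair by a positive constant changes neither the minimizers nor \eqref{target}.

For given $A$, define the number $s=q\{\s^2+\varphi(R)\}$ and the functional $\delta(Y)=\varphi(Y)-s\tau(AY)$. From \eqref{qlim} and the identity $R-R^2=RBR$,
\begin{equation}\label{score}
s=\s^2+\delta(R),\qquad\frac d{d\eps}F(B+\eps Y)\Big|_{\eps=0}=-\frac qs\,\delta(RYR)\quad(Y\in\cL).
\end{equation}

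For a bounded sequence of vectors $\xi$, let $\psi_\xi(Y)=\lim\xi^\T Y\xi$. If $Y$ is symmetric and $\psi_\xi(Y)=0$ for all $\xi$, then $Y=0$; to see this, take extreme eigenvectors.

\begin{lemma}\label{lem:real}
Let $\Psi\succeq0$ and $\varphi=\tau(\Psi\,\cdot)+\psi_\xi$, and suppose $\varphi(I)<\bar\eta\s^2$. Some admissible additive trait has a pair proportional to $(\s^2,\varphi)$ on the closed algebra generated by $I$, $\cL$ and any given $P\in\mathfrak M$.
\end{lemma}

\begin{proof}
Let $\zeta$ be standard Gaussian and $\tilde\bv=m^{-1/2}\Psi^{1/2}\zeta+\xi$. For each of the countably many products $Y$ of $I,A_1,\dots,A_d,P$, the variable $\tilde\bv^\T Y\tilde\bv$ has mean $\tr(\Psi Y)/m+\xi^\T Y\xi$ and variance $O(1/m)$. A diagonal argument gives fixed values of $\zeta$ for which all these deviations tend to zero. Fix a number strictly between $\varphi(I)$ and $\bar\eta\s^2$, and reset $\tilde\bv=0$ whenever $\|\tilde\bv\|^2$ exceeds it. This changes no limit along $\cU$. Take $y$ proportional to $\w^\T\tilde\bv+e$ with $e\sim\mathcal N(0,\s^2)$.
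\end{proof}

\begin{lemma}\label{lem:match}
Let $A_0\in\cK$ with $\tau(A_0)<\bar\eta$. Suppose that $\s^2+\varphi(R)=s_0\{1+\tau(A_0R)\}$ for a constant $s_0$ and all $B\in\cK$. Then $A_0$ is the unique minimizer. If the pair is $(1,\tau(A_0\,\cdot))$, the Hessian of $F$ at $B_0$ is positive definite on $\cL$.
\end{lemma}

\begin{proof}
Let $q_0,B_0,R_0$ correspond to $A_0$. Put $\chi(x)=x-1-\log x$, $M=R_0^{-1/2}RR_0^{-1/2}$ and
\[
x=r^{-1}\tau\{B_0(R-R_0)\}=r^{-1}\tau\{(I-R_0)(M-I)\}.
\]
By \eqref{qlim}, $\{1+\tau(A_0R)\}/\{1+\tau(A_0R_0)\}=1+x$. Also $\tau(R-R_0)=\tau(M-I)-rx$ and $\tau(\log R-\log R_0)=\tau(\log M)$. Therefore
\[
F(B)-F(B_0)=r^{-1}\tau\{\chi(M)\}-\chi(1+x).
\]
The functional $f\mapsto r^{-1}\tau\{(I-R_0)f(M)\}+q_0f(1)$ is a probability measure with mean $1+x$. Jensen's inequality gives $\chi(1+x)\le r^{-1}\tau\{(I-R_0)\chi(M)\}$. Hence, on bounded sets,
\[
F(B)-F(B_0)\ge r^{-1}\tau\{R_0\chi(M)\}\ge c\,\tau\{(B-B_0)^2\}
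\]
for some $c>0$. For the pair $(1,\tau(A_0\,\cdot))$, the same computation is valid for all $B\in\cL$ near $B_0$.
\end{proof}

It follows that, after a small perturbation of the pair $(1,\tau(A_0\,\cdot))$, all minimizers lie in a small neighborhood of $B_0$ on which $F$ is strictly convex.

We next compute the effect of such a perturbation. Let $X$ be interior to $\cK$, let $t>0$ be small, and put $A_0=tX$ and $\eta=t\tau(X)$. Then $B_0=bX$, where $b=rt+O(t^2)$ is smooth in $t$ near zero. Define $\G=\G_r(t)$ by
\begin{equation}\label{gamma}
\G=R_0DR_0-\eta R_0,\qquad D\in\cL,\qquad\G-I\perp\cL .
\end{equation}
The form $(D,Y)\mapsto\tau(R_0DR_0Y)$ is positive definite on $\cL$. So \eqref{gamma} determines $D$ and $\G$, both are smooth in $t$, and $\G_r(0)=D(0)=J$. We define $\G_0(t)$ by setting $b=0$, which gives $\G_0(t)=J-\eta(I-J)$.

\begin{lemma}\label{lem:infl}
Let $\psi$ be a bounded positive functional on $\mathfrak M$. For small $\eps\ge0$, the pair $(1,\tau(A_0\,\cdot)+\eps\psi)$ has a unique minimizer $A_\eps$, and $\tau(A_\eps)=\eta+\eps\psi(\G)+o(\eps)$.
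\end{lemma}

\begin{proof}
Uniqueness and differentiability follow from Lemma \ref{lem:match} and the implicit function theorem. Dots denote derivatives at $\eps=0$, where $s=1$ and $\delta=0$. We have $\dot\delta=\psi-\tau(Y\,\cdot)$ with $Y=\dot A+\dot sA_0\in\cL$. By \eqref{score}, $\dot\delta$ vanishes on $R_0\cL R_0$ and $\dot\delta(R_0)=\dot s$. Thus $\dot\delta(\G)=-\eta\dot s$. On the other hand, $\G-I\perp\cL$ gives $\dot\delta(\G)=\psi(\G)-\tau(\dot A)-\eta\dot s$. Hence $\tau(\dot A)=\psi(\G)$.
\end{proof}

\begin{lemma}\label{lem:jordan}
Let $r\ne r'$ be nonnegative. Suppose that $\G_r(t)=\G_{r'}(t)$ for every interior $X$ and all small $t>0$. Then $\cL$ is a Jordan algebra.
\end{lemma}

\begin{proof}
By \eqref{gamma}, $(I+bX)\G(I+bX)+\eta I\in\cL$. The same holds with $b'=r't+O(t^2)$ in place of $b$. Since $b\ne b'$, taking linear combinations gives
\begin{align}
X\G+\G X+(b+b')X\G X&\in\cL,\label{rel1}\\
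\G+\eta I-bb'X\G X&\in\cL.\label{rel2}
\end{align}
Letting $t\to0$ in \eqref{rel1} gives $XJ+JX\in\cL$ for interior $X$, hence for all $X\in\cL$. So $J^p\in\cL$ for $p\ge1$, and $I-J\perp\cL$ yields $\tau(J^{p+1})=\tau(J^p)$. Then $\tau\{(J^2-J)^2\}=0$. As $J^2-J\in\cL$, we get $J^2=J$.

Applying the map $X\mapsto XJ+JX$ twice shows that $JXJ\in\cL$. For $X\in\cK$, the element $X'=(I-J)X(I-J)$ is thus in $\cL$ and positive semidefinite, with $\tau(X')=\tau(JX')=0$. So $\tau(X'^2)=0$ and $X'=0$. Since $X\succeq0$, this gives $JX=XJ=X$.

Let $\dot\G$ be the derivative of $\G$ at $t=0$. By \eqref{rel2}, $\dot\G+\tau(X)(I-J)$ lies in $\cL$. By \eqref{gamma}, it is also orthogonal to $\cL$, so it is zero. Hence $X\dot\G=\dot\G X=0$. Differentiating \eqref{rel1} at $t=0$ now gives $(r+r')X^2\in\cL$. This holds on an open subset of $\cL$, and $X\mapsto X^2$ is polynomial, so it holds on all of $\cL$.
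\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:cone}.}

Condition \eqref{M} says that, for every $\cU$, $f(\cK)\subseteq\cK$ for all continuous nondecreasing $f$ with $f(0)=0$.

{\em Sufficiency.} The argument resembles the proof that isotonic regression preserves totals \citep{robertson1988}. Squares of elements of $\cK$ lie in $\cK$, so $\cL$ is a Jordan algebra. Its unit $J$ is the support projection of an element of $\cK$, so $J\in\cK$. Take any admissible trait and any minimizer. Write $B=\sum_{i\ge0}b_iP_i$, where $0=b_0<b_1<\cdots$ and the $P_i$ are mutually orthogonal projections with sum $J$; we allow $P_0=0$.

For $i\ge1$ and small $\eps>0$, $B-\eps P_i$ is a nondecreasing function of $B$ and lies below $B$, so it is feasible. By \eqref{score}, $\delta(P_i)\ge0$. Also $\delta(P_0)=\varphi(P_0)\ge0$. From \eqref{score} and the definition of $\delta$,
\[
s=\s^2+\varphi(I-J)+\sum_i\frac{\delta(P_i)}{1+b_i},\qquad s\,\tau(A)=\varphi(J)-\sum_i\delta(P_i).
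\]
Thus $\tau(A)\le\varphi(J)/\{\s^2+\varphi(I-J)\}<\bar\eta$. It follows that $B+\eps J$ is feasible, and \eqref{score} gives $\sum_i\delta(P_i)/(1+b_i)^2\le0$. So every $\delta(P_i)$ is zero, and $\tau(A)$ equals \eqref{target} with $P=J$.

It remains to choose $C$ independently of $\cU$ and $r$. Let $J_m$ be the Frobenius projection of $I$ onto the span of the $m\times m$ matrices $A_a$. This sequence represents $J$ for every $\cU$. Let $P_C$ be the spectral projection of $J_m$ for $(1/2,\infty)$. Since $J^2=J$, this also represents $J$.

\medskip
{\em Necessity.} Assume (ii), and let $P$ be the class of $P_C$. Lemma \ref{lem:real} realizes every pair used below.

{\em Step 1: $\cL$ is a Jordan algebra and $P=J$.} Compare Lemma \ref{lem:infl}, for $\psi=\psi_\xi$, with \eqref{target}. At $\eps=0$ we get $\tau\{A_0(I-P)\}=0$. The derivatives then give $\psi_\xi(\G)=\psi_\xi(P)-\eta\psi_\xi(I-P)$ for all $\xi$. So $\G_r(t)=P-\eta(I-P)$. Letting $t\to0$ gives $P=J$. Hence $\G_r=\G_0$, and Lemma \ref{lem:jordan} applies.

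{\em Step 2: $(X-cJ)_+\in\cK$ for $X\in\cK$ and $c\in\R$.} Write $X-cJ=\Psi-\Psi'$, with positive and negative parts $\Psi,\Psi'\in\cL$. Consider the pair $(1,\eps\tau(\Psi\,\cdot))$. On the feasible set, $F(B)-F(0)\ge c_1\|B\|^2-c_2\eps\|B\|$ with $c_1,c_2>0$, so the minimizers are $O(\eps)$. Uniformly for bounded $Y\in\cK$,
\[
\eps^{-2}\{F(\eps rY)-F(0)\}\to r\{\tau(Y^2)/2-\tau(\Psi Y)\}.
\]
So any minimizers satisfy $A_\eps/\eps\to Y$, where $Y$ is the nearest point to $\Psi$ in $\cK$. By \eqref{target}, $\tau(Y)=\tau(\Psi)$. The residual $N=\Psi-Y$ therefore has $\tau(NJ)=0$, in addition to the usual relations $\tau(NY)=0$ and $\tau(NX)\le0$. We conclude by a familiar argument for convex projections \citep[cf.][]{brezis1973}:
\[
0\ge\tau\{N(X-cJ)\}=\tau(N\Psi)-\tau(N\Psi')=\tau(N^2)+\tau(Y\Psi')\ge\tau(N^2).
\]
Thus $\Psi=Y\in\cK$.

{\em Step 3: $X(I+cX)^{-1}\in\cK$ for $X\in\cK$ and $c\ge0$.} Call $X\in\cL$ {\em definite} if it dominates a positive multiple of $J$. Let $X\in\cK$ be definite, and let $N\in\cL$ be an outer normal to $\cK$ at $X$. That is, $\tau(NX)=0$ and $\tau(NY)\le0$ for $Y\in\cK$. With $A_0=tX$ and $b,\eta,R_0$ as before, put $\Delta=R_0^{-1}NR_0^{-1}\in\cL$. For small $\eps>0$ we have $A_0+\eps\Delta\succeq0$. Consider the pair
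\[
\s^2=1-\eps\tau(\Delta R_0),\qquad\varphi=\tau\{(A_0+\eps\Delta)\,\cdot\}.
\]
At $A_0$ it has $s=1$ and $\delta(R_0YR_0)=\eps\tau(NY)$. By \eqref{score}, $B_0$ satisfies the first-order conditions on $\cK$. By the remark after Lemma \ref{lem:match}, it is the unique minimizer for small $\eps$. Now \eqref{target} gives $\tau(\Delta)+\eta\tau(\Delta R_0)=0$, that is,
\[
(1+\eta)\tau(N)+b^2\tau(NX^2)=0 .
\]
Letting $t\to0$ gives $\tau(N)=0$, and then $\tau(NX^2)=0$.

We apply the invariance argument of \citet{nagumo1942}. The curve $X_c=X(I+cX)^{-1}$ is definite and solves $dX_c/dc=-X_c^2$. Let $Y_c$ be its nearest point in $\cK$. Then $N_c=X_c-Y_c$ is an outer normal at $Y_c$. Near any $c$ with $X_c\in\cK$, the point $Y_c$ is definite, so
\[
\frac d{dc}\tau(N_c^2)=-2\tau\{N_c(X_c^2-Y_c^2)\}\le c_3\,\tau(N_c^2).
\]
By Gronwall's inequality, the curve never leaves the closed set $\cK$. For general $X\in\cK$, apply this to $X+\eps J$, which lies in $\cK$ by Step 2, and let $\eps\to0$.

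{\em Step 4.} As $c\to\infty$, $cX(I+cX)^{-1}$ tends to the support projection of $X$, which therefore lies in $\cK$. Apply this to $(X-cJ)_+$ with $c\ge0$. It shows that the spectral projection of $X$ for $(c,\infty)$ lies in $\cK$. Since $X$ has finite spectrum, $f(X)$ is a nonnegative combination of these projections whenever $f$ is nondecreasing with $f(0)=0$. This proves \eqref{M}. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:main}.}

{\em (iii) implies (ii).} In $\mathfrak M$, the cone $\cK$ is generated by a laminar family $P_1,\dots,P_d$. Let $X=\sum_a\theta_aP_a$ with $\theta_a\ge0$. On the part of $P_a$ orthogonal to all smaller members of the family, $X$ has eigenvalue $\lambda_a=\sum_{a':P_{a'}\succeq P_a}\theta_{a'}$. These values can only increase as the projections get smaller. So, for $c\ge0$, the spectral projection of $X$ for $(c,\infty)$ is the sum of the maximal $P_a$ with $\lambda_a>c$, and it lies in $\cK$. Hence \eqref{M} holds. The unit $J$ is the class of $P_C$ with $C=(C_1,\dots,C_d)$. The sufficiency part of Theorem \ref{thm:cone} gives (ii) and the last sentence of the theorem.

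{\em (ii) implies (i).} By Theorem \ref{thm:cone}, consistency holds for every $r$.

{\em (i) implies (iii).} By Lemmas \ref{lem:real} and \ref{lem:infl}, $\psi_\xi(\G_r-\G_{r'})=0$ for all $\xi$. So $\cL$ is a Jordan algebra by Lemma \ref{lem:jordan}.

Let $d\ge2$ and fix $a$. We claim that the span $\cL'$ of the kernels other than $A_a$ is also a Jordan algebra. Define $N\in\cL$ by $\tau\{NA(\theta)\}=\theta_a$, so that $\cL'=\{X\in\cL:\tau(NX)=0\}$.

Suppose first that $N\succeq0$. For $a'\ne a$, the element $N^{1/2}A_{a'}N^{1/2}$ of $\cL$ is positive semidefinite with trace zero, so it vanishes and $NA_{a'}=0$. Hence $\tau(NX^2)=0$ for $X\in\cL'$, as claimed.

Otherwise the negative part $N_-\in\cL$ is nonzero. Let $\cK'=\cK\cap\cL'$, and take $A_0=tX$ with $X$ in the relative interior of $\cK'$. Let $\psi=\tau(N_-\,\cdot)+\psi_\xi$, with $\xi$ small enough that $\psi(N)<0$. Consider $\s^2=1$ and $\varphi=\tau(A_0\,\cdot)+\eps\psi$. For small $\eps>0$, every minimizer is close to $A_0$, so it has $\tau(A)<\bar\eta$ and $\theta_{a'}>0$ for $a'\ne a$. If also $\theta_a>0$, it is a stationary point. Then \eqref{score} shows that $\delta$ vanishes on $R\cL R$, which equals $\cL$ because $\cL$ is a Jordan algebra. This gives $\varphi(N)=s\theta_a>0$, contradicting $\varphi(N)=\eps\psi(N)<0$.

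So, at both sample sizes, the minimizer over $\cK$ is the minimizer over $\cK'$. Let $\G'$ be defined by \eqref{gamma} for $\cK'$. By (i) and Lemmas \ref{lem:real} and \ref{lem:infl}, $\psi(\G_r'-\G_{r'}')=0$. Subtracting the case $\xi=0$ and varying $\xi$ gives $\G_r'=\G_{r'}'$. Lemma \ref{lem:jordan}, applied to $\cK'$, proves the claim.

Intersections of Jordan algebras are Jordan algebras, so every subset of the kernels spans one. A single kernel therefore has the form $A_a=c_aP_a$, with $c_a>0$ and $P_a$ a projection. The span of two of these has a unit $J'$. At least one of the two, say $P_a$, differs from $J'$. The span then has basis $P_a$, $J'-P_a$, and its only other nonzero projection is $J'$. So the second projection is $J'-P_a$ or $J'$. Hence the family is laminar in $\mathfrak M$.

Finally, we return to matrices. The $P_a$ commute, so $Y=\sum_a2^aP_a$ has finite spectrum and $P_a=f_a(Y)$ for polynomials $f_a$. Take a symmetric representative of $Y$, move each eigenvalue to the nearest point of that spectrum, and apply $f_a$. This gives representatives of the $P_a$ that form an exactly laminar family of projections. Thus the operator-norm distance from $(A_a)$ to the set of positive multiples of laminar families has limit zero along $\cU$. As $\cU$ was arbitrary, (iii) follows. \hfill$\Box$

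\bigskip
\noindent{\bf Proof of Proposition \ref{prop:part}.}

Let $P_a$ be the class of $P_{C_a}$. Put $s_0=1-\sum_a\varphi(P_a)$ and $A_0=\sum_a\varphi(P_a)P_a/\{s_0\tau(P_a)\}$. For $B=\sum_ab_aP_a$,
\[
\s^2+\varphi(R)=s_0+\sum_a\frac{\varphi(P_a)}{1+b_a}=s_0\{1+\tau(A_0R)\}.
\]
By Lemma \ref{lem:match}, $A_0$ is the unique minimizer. Since $1+\tau(A_0)=1/s_0$, the estimator $\hat h_a^2$ has limit $\varphi(P_a)$ along every $\cU$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:causal}.}

For a matrix $Y$, write $Y[j]=(\S^{1/2}Y\S^{1/2})_{jj}$, so that $I[j]=1$. Define a continuous seminorm on $\mathfrak M$ by $|Y|_*^2=\lim m^{-1}\sum_jY[j]^2$. If $X\in\cL$ has SNP weights $x_j$, that is, $X=\S^{1/2}\mathrm{diag}(x)\S^{1/2}$, then $\tau(XY)=\lim m^{-1}\sum_jx_jY[j]$.

In a causal loci model, $\bu^\T\S^{1/2}Y\S^{1/2}\bu$ has variance $O(1/m)$ for bounded $Y$. Apply Proposition \ref{prop:limit} conditionally on $\bu$, after rescaling $y$. It shows that $\hat\theta$ approaches the minimizers for the pair
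\[
\s^2=1-h_0^2,\qquad\varphi(Y)=h_0^2\lim|\cA|^{-1}\sum_{j\in\cA}Y[j].
\]

{\em Sufficiency.} In (a), write $X=A_1$, so that $l_j^{(p)}=X^p[j]$ and $\tau(X)=1$. The stated condition implies that $\varphi(X^p)$ and $h_0^2\tau(X\cdot X^p)$ both equal $h_0^2\lim\bar l^{(p)}$, and they also agree for $p=0$. By polynomial approximation, $\varphi(R)=h_0^2\tau(XR)$. Lemma \ref{lem:match} applies with $A_0=h_0^2X/(1-h_0^2)$.

In (b), let $A_i$ be the whitened Euclidean kernel of region $i$, and let $\omega_i=\lim|\cA\cap\mathcal R_i|/|\cA|$. The same argument in each region gives $\varphi(R)=h_0^2\sum_i\omega_i\tau(A_iR)/\tau(A_i)$. Lemma \ref{lem:match} applies, again with $\tau(A_0)=h_0^2/(1-h_0^2)$. So $k$ kernels suffice.

{\em Necessity.} Consider any model with weighted kernels that is consistent for causal loci. Let $X$ be interior to $\cK$, with weights $x_j$. For arbitrary $a_j\in[0,1]$, put $\psi(Y)=\lim m^{-1}\sum_ja_jY[j]$. For small $t>0$ and $\eps\ge0$, include each $j$ in $\cA$ independently with probability $tx_j+\eps a_j$. Fix a typical realization, by the diagonal argument of Lemma \ref{lem:real}. Choose $h_0^2$ with $h_0^2/(1-h_0^2)=t\tau(X)+\eps\psi(I)$. On the closed algebra generated by $I$ and $\cL$, this causal loci model has a pair proportional to $(1,\tau(tX\,\cdot)+\eps\psi)$.

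Consistency and Lemma \ref{lem:infl} give $\psi(\G-I)=0$. By linearity this holds for all bounded $a_j$, so
\begin{equation}\label{flat}
|\G_r(t)-I|_*=0\quad\text{for all small }t\ge0 .
\end{equation}
In particular, all derivatives of $\G_r$ of positive order at $t=0$ have seminorm zero.

For (a), take $X=A_1$. Then $\G_r(t)=\alpha(t)X(I+bX)^{-2}-t(I+bX)^{-1}$, where $\alpha$ is smooth and $\alpha(0)=1/\tau(X^2)$. Its $p$th derivative at zero is a polynomial in $X$ of degree $p+1$, with leading coefficient $\alpha(0)(p+1)!(-r)^p\ne0$. By \eqref{flat} and induction, for each $p\ge1$ there is a number $\nu_p$ with $|X^p-\nu_pI|_*=0$. Since $\cU$ is arbitrary, this is the stated condition.

For (b), let $\pi(X)\in\R^k$ list the limiting average weights of $X\in\cL$ in the $k$ regions. Let $x^0$ be the weight vector of $J$. Then $J[j]=\{(\S\circ\S)x^0\}_j$, where $\circ$ is the entrywise product. By \eqref{flat}, $(\S\circ\S)x^0$ tends to the vector of ones in mean square. The vector equal to $1/\mu_{i2}$ on $\mathcal R_i$ has the same property, since the row sums of $\S\circ\S$ are $(\S^2)_{jj}$. The Schur product theorem gives $\S\circ\S\succeq\lambda_{\min}(\S)I$. So the difference of the two vectors tends to zero in mean square, and $\pi_i(J)=1/\mu_{i2}$.

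By \eqref{gamma}, the derivative of $\G_r$ at $t=0$ is $\dot D-r(XJ+JX)-\tau(X)I$, with $\dot D\in\cL$. It has seminorm zero. Averaging its entries $[j]$ over $\mathcal R_i$, and replacing $x^0$ there by $1/\mu_{i2}$, gives
\[
\mu_{i2}\,\pi_i(\dot D)=2r\,\frac{\mu_{i3}}{\mu_{i2}}\,\pi_i(X)+\tau(X).
\]
With $\Lambda=\mathrm{diag}(\mu_{i3}/\mu_{i2}^2)$, this reads $2r\Lambda\pi(X)=\pi(\dot D)-\tau(X)\pi(J)$. Interior points span $\cL$, so the subspace $\pi(\cL)$ is invariant under $\Lambda$. It contains $\pi(J)$, which has no zero coordinate, and the diagonal entries of $\Lambda$ are distinct. By the Vandermonde determinant, $\pi(\cL)=\R^k$. Hence $d\ge k$. \hfill$\Box$

\end{document}
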